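\documentclass[12pt,reqno,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=2.5cm,top=3.5cm,bottom=3.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}[lemma]{Assumption}

\title[A short proof of feedback stabilisation]%
{A short proof of feedback stabilisation for the Cahn-Hilliard equation under a spectral condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Egger, Fritz, Kunisch and Rodrigues on the cubic Cahn-Hilliard equation in bounded convex domains of dimension at most three. Given a regular target trajectory that is bounded in $W^{1,\infty}$, and a non-negative linear feedback that satisfies a spectral condition, every initial value in $L^2$ admits a global weak solution which, for equal forcing, approaches the target exponentially. A convex splitting reduces the energy estimate to the minimisation of one quadratic polynomial. The solution is then obtained as the primitive of a single weak limit, without the Aubin-Lions lemma.
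\end{abstract}

\maketitle

\begin{quote}
\footnotesize
\textbf{Keywords:}
Cahn-Hilliard equation, feedback stabilisation, convex splitting, Galerkin method
\end{quote}

\section{Introduction}
\label{sec:intro}

The Cahn-Hilliard equation \cite{CH} describes how a binary mixture separates into its phases. Many of its solutions are unstable and can only be maintained by a control. Egger, Fritz, Kunisch and Rodrigues \cite{EFKR} showed that one spectral inequality for a linear feedback suffices to steer the system towards a regular trajectory, however far away it starts. The purpose of this paper is to prove their theorem by a shorter and more elementary argument.

\subsection{Related work}
An early stabilisation result for the Cahn-Hilliard equation is due to Yong and Zheng \cite{YZ}. Azouani and Titi \cite{AT} controlled reaction-diffusion equations through finitely many modes, nodal values or local averages. For nonisothermal Cahn-Hilliard systems, Barbu et al.\ \cite{BCGM} obtained local and Azmi et al.\ \cite{AFR} semiglobal stabilisation. Related feedback terms appear in data assimilation; see Diegel and Rebholz \cite{DR} and, for dimensions one and two, Del Sarto et al.\ \cite{DHPZ}. The theorem in \cite{EFKR} is global and admits three dimensions, initial values in $L^2$, and point actuators. The only earlier proof known to us is the original one, which we quote from the arXiv version.

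In that proof, the nonlinear term is expanded into three contributions, which are then controlled by interpolation and by Young inequalities with different exponents. A dual estimate for the time derivatives of the Galerkin solutions and an interpolated form of the Aubin-Lions lemma give convergence in $L^4(0,T;L^3)$. The initial condition and the decay estimate are transferred to the limit afterwards.

From \cite{EFKR} we keep the Galerkin approximation of the error equation, the choice of the error as test function, and the idea of absorbing the unbounded mixed term into the dissipation generated by the cubic. We make two changes. First, we make the cubic strongly monotone and integrate by parts only in this part of the nonlinearity. All gradients of the error can then be eliminated pointwise, so the energy estimate needs no interpolation. Such convex splittings are familiar from time discretisation \cite{ES,Eyre}. Second, we take a weak limit of the right-hand sides of the Galerkin equations and define the solution as its primitive. The initial condition and the regularity in time then hold by definition, and the decay estimate follows at every time from Fatou's lemma. This way of defining the limit is borrowed from the theory of stochastic evolution equations \cite{KR}, and the step from Fourier coefficients to strong convergence goes back to Hopf \cite{Hopf}. For another approach that avoids the Aubin-Lions lemma, see \cite{KaRu}.

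\subsection{Problem setting}
We study the closed-loop system
\begin{alignat}{2}
\partial_t y + \nu \Delta^2 y - \Delta \varphi(y) &= h - \mathcal{F}(y-y_r) \qquad && \text{in } \Omega\times(0,T), \label{eq:ch1} \\
\partial_n y = \partial_n \Delta y &= 0 \qquad && \text{on } \partial\Omega\times(0,T), \label{eq:ch2}
\end{alignat}
with forcing $h$ and feedback operator $\mathcal F$. The target $y_r$ solves
\begin{alignat}{2}
\partial_t y_r + \nu \Delta^2 y_r - \Delta \varphi(y_r) &= h_r \qquad &&\text{in } \Omega\times(0,T), \label{eq:t1} \\
\partial_n y_r = \partial_n \Delta y_r &= 0 \qquad && \text{on } \partial\Omega\times(0,T), \label{eq:t2}
\end{alignat}
for some $h_r\in L^2(0,T;L^2(\Omega))$.

\subsection{Notation and main result}
Let $H_n^2=\{v\in H^2(\Omega):\partial_n v=0 \text{ on }\partial\Omega\}$ and let $H_n^{-2}$ be its dual. We write $\|\cdot\|$ for the norm of $L^2=L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for both its scalar product and the duality pairing. The space $L^p(0,T;X)$ is abbreviated by $L^p(X)$. Gradients are measured in the Euclidean norm, and $\|v\|_{W^{1,\infty}}=\|v\|_{L^\infty}+\|\nabla v\|_{L^\infty}$.

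\begin{assumption}\label{ass:1}
The domain $\Omega\subset\mathbb R^d$, $d\le3$, is bounded and convex, $\nu,R>0$, and $\varphi(y)=y^3-y$. The target belongs to $L^2(H^4)\cap H^1(0,T;L^2)$, solves \eqref{eq:t1}--\eqref{eq:t2}, and obeys $\|y_r\|_{L^\infty(W^{1,\infty})}\le R$. The map $\mathcal F:H_n^2\to H_n^{-2}$ is bounded and linear, and $\langle\mathcal Fz,z\rangle\ge0$ for all $z\in H_n^2$.
\end{assumption}

As in \cite{EFKR}, we set
\[
C^*=\tfrac32\big(R^2+\Lambda+\nu^{-1}\big)+1,
\qquad\text{where}\quad \Lambda=(3R^2)^{4/3}\nu^{-1/3},
\]
and call a rate $\gamma\in\mathbb R$ \emph{admissible} if it satisfies the spectral condition
\begin{align}\label{eq:spectral}
\nu\|\Delta z\|^2+2\langle\mathcal Fz,z\rangle\ge(C^*+\gamma)\|z\|^2\qquad\forall z\in H_n^2 .
\end{align}
The rate $\gamma=-C^*$ is always admissible. Finite-dimensional feedbacks with positive admissible rates are constructed in \cite[Section~3]{EFKR}. A \emph{weak solution} of \eqref{eq:ch1}--\eqref{eq:ch2} is a function
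\begin{align}\label{eq:reg}
y\in L^\infty(L^2)\cap L^2(H_n^2)\qquad\text{with}\qquad \partial_ty\in L^{4/3}(H_n^{-2})
\end{align}
such that, for almost all $t$,
\begin{align}\label{eq:weak}
\langle\partial_ty,v\rangle+\langle\nu\Delta y-\varphi(y),\Delta v\rangle
=\langle h-\mathcal F(y-y_r),v\rangle\qquad\forall v\in H_n^2 .
\end{align}
Values at fixed times refer to the representative in $C([0,T];H_n^{-2})$. We prove the following result, which is \cite[Theorem~1.2]{EFKR}.

\begin{theorem}\label{thm:1}
Suppose that Assumption~\ref{ass:1} holds, and let $y_0\in L^2$ and $h\in L^2(L^2)$. There exists a weak solution $y$ of \eqref{eq:ch1}--\eqref{eq:ch2} with $y(0)=y_0$ such that
\begin{align}\label{eq:est}
\|y(t)-y_r(t)\|^2\le e^{-\gamma t}\|y_0-y_r(0)\|^2+\int_0^te^{-\gamma(t-s)}\|h(s)-h_r(s)\|^2\,ds
\end{align}
for every $t\in[0,T]$ and every admissible $\gamma$. If the hypotheses hold for all $T>0$ with the same $R$, then such a solution exists on $[0,\infty)$. If, moreover, $h=h_r$ and some $\gamma>0$ is admissible, then $\|y(t)-y_r(t)\|$ decays exponentially.
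\end{theorem}

\begin{remark}\label{rem:norm}
The norm of $W^{1,\infty}$ is not specified in \cite{EFKR}, and it could also be read as the maximum of $\|v\|_{L^\infty}$ and $\|\nabla v\|_{L^\infty}$. Theorem~\ref{thm:1} holds for this reading too, with the same $C^*$; see Theorem~\ref{thm:max}. In that case, however, both the original computation and our short one give the constant $C^*+1/(2\nu)$, and a finer splitting is needed to remove the extra term.
\end{remark}

\subsection{Outline of the manuscript}
Section~\ref{sec:proof} contains the complete proof of Theorem~\ref{thm:1}. Section~\ref{sec:max} is a supplement which proves the assertions of Remark~\ref{rem:norm}.

\section{Proof of Theorem~\ref{thm:1}}
\label{sec:proof}

We use the embeddings $H^1\subset L^6$ and $H^2\subset L^\infty$, valid for $d\le3$, and the fact that the Neumann Laplacian on a bounded convex domain has domain $H_n^2$; see \cite[Theorem~3.2.1.3]{Grisvard}. Let $(e_k)$ be an orthonormal basis of $L^2$ with $e_k\in H_n^2$, $e_k-\Delta e_k=\lambda_ke_k$ and $1\le\lambda_k\nearrow\infty$. With $v_k=\langle v,e_k\rangle$, and after passing to an equivalent norm on $H_n^2$, we have
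\begin{align}\label{eq:norms}
\|v\|^2=\sum_k v_k^2,\qquad
\|v\|_{H^1}^2=\sum_k\lambda_kv_k^2,\qquad
\|v\|_{H_n^2}^2=\|v-\Delta v\|^2=\sum_k\lambda_k^2v_k^2 .
\end{align}
An element of $H_n^{-2}$ lies in one of these spaces exactly when the corresponding series converges. By the Cauchy-Schwarz inequality, $\|v\|_{H^1}^2\le\|v\|\,\|v\|_{H_n^2}$. Hence $L^\infty(L^2)\cap L^2(H_n^2)$ embeds continuously into $L^4(H^1)$.

\subsection{Weak formulation}
Put $z_0=y_0-y_r(0)$, $g=h-h_r$ and $\varphi_r(z)=\varphi(y_r+z)-\varphi(y_r)$. Suppressing the dependence on time, we define $f(z)\in H_n^{-2}$ for $z\in H_n^2$ by
\[
\langle f(z),v\rangle=\langle\varphi_r(z)-\nu\Delta z,\Delta v\rangle+\langle g-\mathcal Fz,v\rangle .
\]
By Green's formula, $y_r$ satisfies \eqref{eq:weak} with $h_r$ in place of $h$. Therefore $y=y_r+z$ is a weak solution if and only if $z$ has the regularity \eqref{eq:reg} and $\partial_tz=f(z)$.

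We need two properties of $\varphi_r$. Since $|\varphi(a)-\varphi(b)|\le2(1+a^2+b^2)|a-b|$, H\"older's inequality and $H^1\subset L^6$ give
\begin{align}\label{eq:lip}
\|\varphi_r(u)-\varphi_r(v)\|\le C\big(1+\|u\|_{H^1}^2+\|v\|_{H^1}^2\big)\|u-v\|_{H^1}.
\end{align}
The second property is a one-sided bound, and it is the heart of the proof.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass:1}, for almost all $t$ and all $z\in H_n^2$,
\begin{align}\label{eq:key}
2\langle\varphi_r(z),\Delta z\rangle\le\nu\|\Delta z\|^2+(C^*-1)\|z\|^2 .
\end{align}
\end{lemma}

\begin{proof}
Write $w=y_r(t)$ and $y=w+z$. For $\delta>0$ we split
\[
\varphi_r(z)=A-(1+\delta)z,\qquad A=y^3-w^3+\delta z\in H^1 .
\]
Minimising over $\nabla z$ and using $(y+w)^2\le(3y^2+\delta)(\frac13+\frac{w^2}{\delta})$, we find
\begin{align*}
\nabla A\cdot\nabla z
&=(3y^2+\delta)|\nabla z|^2+3z(y+w)\nabla w\cdot\nabla z\\
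&\ge-\frac{9(y+w)^2}{4(3y^2+\delta)}\,|\nabla w|^2z^2
\ge-\Big(\frac34+\frac{9w^2}{4\delta}\Big)|\nabla w|^2z^2 .
\end{align*}
Now $\langle A,\Delta z\rangle=-\langle\nabla A,\nabla z\rangle$ and $-2(1+\delta)\langle z,\Delta z\rangle\le\nu\|\Delta z\|^2+\nu^{-1}(1+\delta)^2\|z\|^2$. Thus \eqref{eq:key} holds with $C^*-1$ replaced by
\begin{align}\label{eq:K}
K=\frac32R^2+\frac{9}{2\delta}\|w\nabla w\|_{L^\infty}^2+\frac{(1+\delta)^2}{\nu}.
\end{align}
Take $\delta=\frac12(9R^4\nu)^{1/3}$, so that $9R^4/(2\delta)=4\delta^2/\nu=\Lambda$. Since $|w\nabla w|\le R^2/4$ and $(1+\delta)^2\le\frac32+3\delta^2$, we obtain $K\le\frac32R^2+\frac{13}{16}\Lambda+\frac3{2\nu}\le C^*-1$.
\end{proof}

\subsection{Galerkin approximation}
We seek $z_N(t)\in\operatorname{span}\{e_1,\dots,e_N\}$ with
\begin{align}\label{eq:gal}
\langle z_N(t),e_k\rangle=\langle z_0,e_k\rangle+\int_0^t\langle f(z_N),e_k\rangle\,ds,\qquad k\le N .
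\end{align}

\begin{lemma}\label{lem:galerkin}
Under the hypotheses of Theorem~\ref{thm:1}, system \eqref{eq:gal} has a unique solution on $[0,T]$. For all $t\in[0,T]$ and all admissible $\gamma$,
\begin{align}\label{eq:estN}
\|z_N(t)\|^2\le e^{-\gamma t}\|z_0\|^2+\int_0^te^{-\gamma(t-s)}\|g(s)\|^2\,ds .
\end{align}
Moreover, $(z_N)$ is bounded in $L^\infty(L^2)\cap L^2(H_n^2)$ and $(f(z_N))$ is bounded in $L^{4/3}(H_n^{-2})$.
\end{lemma}

\begin{proof}
System \eqref{eq:gal} is an ordinary differential equation whose right-hand side is a polynomial with coefficients in $L^2(0,T)$. It has a unique absolutely continuous solution, which can be continued as long as it stays bounded \cite[Section~I.5]{Hale}. From $\frac{d}{dt}\|z_N\|^2=2\langle f(z_N),z_N\rangle$, Lemma~\ref{lem:key} and $2\langle g,z_N\rangle\le\|g\|^2+\|z_N\|^2$ we get
\begin{align}\label{eq:energy}
\frac{d}{dt}\|z_N\|^2+\nu\|\Delta z_N\|^2+2\langle\mathcal Fz_N,z_N\rangle\le C^*\|z_N\|^2+\|g\|^2 .
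\end{align}
By \eqref{eq:spectral}, this implies $\frac{d}{dt}(e^{\gamma t}\|z_N\|^2)\le e^{\gamma t}\|g\|^2$, and \eqref{eq:estN} follows. Taking $\gamma=-C^*$ shows that $z_N$ exists on $[0,T]$ and is bounded in $L^\infty(L^2)$. Integrating \eqref{eq:energy} and using $\langle\mathcal Fz_N,z_N\rangle\ge0$, we obtain the bound in $L^2(H_n^2)$, and hence one in $L^4(H^1)$. By \eqref{eq:lip} with $v=0$, the functions $\varphi_r(z_N)$ are then bounded in $L^{4/3}(L^2)$. The other terms of $f(z_N)$ are bounded in $L^2(H_n^{-2})$.
\end{proof}

\subsection{Passage to the limit}
Choose a subsequence along which $f(z_N)\rightharpoonup\xi$ in the reflexive space $L^{4/3}(H_n^{-2})$, and \emph{define}
\[
z(t)=z_0+\int_0^t\xi(s)\,ds .
\]
Then $z(0)=z_0$ and $\partial_tz=\xi\in L^{4/3}(H_n^{-2})$.

\begin{lemma}\label{lem:limit}
The function $z$ satisfies the bound \eqref{eq:estN} for all $t\in[0,T]$ and all admissible $\gamma$. It belongs to $L^\infty(L^2)\cap L^2(H_n^2)$, and $\xi=f(z)$.
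\end{lemma}

\begin{proof}
Letting $N\to\infty$ in \eqref{eq:gal} gives
\begin{align}\label{eq:coeff}
\langle z_N(t),e_k\rangle\to\langle z(t),e_k\rangle\qquad\text{for every $k$ and every $t\in[0,T]$.}
\end{align}
By Fatou's lemma for the series in \eqref{eq:norms}, $z$ inherits \eqref{eq:estN} and the bounds in $L^\infty(L^2)$ and $L^2(H_n^2)$. Next, for every $m$,
\[
\int_0^T\|z_N-z\|_{H^1}^2\,dt
\le\sum_{k<m}\lambda_k\int_0^T\langle z_N-z,e_k\rangle^2\,dt
+\frac1{\lambda_m}\int_0^T\|z_N-z\|_{H_n^2}^2\,dt .
\]
The finite sum tends to zero by \eqref{eq:coeff} and bounded convergence, and the last term is at most $C/\lambda_m$. Hence $z_N\to z$ in $L^2(H^1)$. Since $z_N$ and $z$ are bounded in $L^4(H^1)$, inequality \eqref{eq:lip} and the Cauchy-Schwarz inequality in time yield $\varphi_r(z_N)\to\varphi_r(z)$ in $L^1(L^2)$. Being bounded in $L^2(H_n^2)$, the sequence $z_N$ also converges weakly to $z$ in that space, which suffices for the remaining, affine, terms of $f$. Thus $f(z_N)\rightharpoonup f(z)$ in $L^1(H_n^{-2})$, and $\xi=f(z)$.
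\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}
By Lemma~\ref{lem:limit}, $y=y_r+z$ is a weak solution with $y(0)=y_0$ that satisfies \eqref{eq:est}. If the hypotheses hold for all $T$, then the $z_N$ are defined on $[0,\infty)$. Along a diagonal subsequence, $f(z_N)$ converges weakly on every bounded interval, and the construction gives one solution on $[0,\infty)$. The last assertion is read off from \eqref{eq:est}. \qed

\section{The maximum norm}
\label{sec:max}

In this section the bound on the target is weakened to
\begin{align}\label{eq:max}
|y_r|\le R\quad\text{and}\quad|\nabla y_r|\le R\qquad\text{almost everywhere.}
\end{align}
Then $|w\nabla w|\le R^2$ in \eqref{eq:K}. With the same $\delta$ and $(1+\delta)^2\le2+2\delta^2$, we get $K\le\frac32(R^2+\Lambda)+\frac2\nu$. The value of $C^*$ matters only in Lemma~\ref{lem:key}, so Section~\ref{sec:proof} already proves Theorem~\ref{thm:1} under \eqref{eq:max} with $C^*+1/(2\nu)$ in place of $C^*$.

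\begin{remark}
The original argument leads to the same constant. The display following \cite[(16)]{EFKR} uses, for $a=\|z\|$ and $b=\|\Delta z\|$, the inequality
\[
3R^2a^{3/2}b^{1/2}+ab\le\big(\tfrac34\Lambda+\tfrac34\nu^{-1}\big)a^2+\tfrac\nu2b^2 .
\]
For $\nu=1$, $3R^2=2\sqrt2$, $a=1$ and $b=2$, the left-hand side is $6$ and the right-hand side is $23/4$. Young's inequality gives the bound with $\nu^{-1}$ instead of $\frac34\nu^{-1}$, which adds $1/(2\nu)$ to $C^*$.
\end{remark}

The constant stated in \cite{EFKR} is nevertheless correct. To see this, we replace the term $\delta z$ in the splitting by a more general one.

\begin{theorem}\label{thm:max}
Theorem~\ref{thm:1} remains valid, with the same $C^*$, if the bound on $\|y_r\|_{L^\infty(W^{1,\infty})}$ in Assumption~\ref{ass:1} is replaced by \eqref{eq:max}.
\end{theorem}

\begin{proof}
Only \eqref{eq:key} has to be checked. Let $w=y_r(t)$ and $y=w+z$. Since $-\langle z,\Delta z\rangle\le\frac\nu3\|\Delta z\|^2+\frac3{4\nu}\|z\|^2$, it suffices to show that
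\[
\langle y^3-w^3,\Delta z\rangle\le\tfrac\nu6\|\Delta z\|^2+\tfrac34(R^2+\Lambda)\|z\|^2 .
\]
Replacing $(w,z,\nu)$ by $(w/R,z/R,\nu/R^2)$, we may assume $R=1$. Put $L=\nu^{-1/3}$, so that $\frac34\Lambda=\frac94\,3^{1/3}L\ge3.24L$. Let $A(z,w)=(w+z)^3-w^3+E(z,w)$, with $E$ chosen below, and denote partial derivatives by subscripts. Integrating by parts in $\langle A,\Delta z\rangle$ and maximising over $\nabla z$, we find
\begin{align*}
\langle y^3-w^3,\Delta z\rangle
&=-\int_\Omega\big(A_z|\nabla z|^2+A_w\nabla w\cdot\nabla z+E\,\Delta z\big)\,dx\\
&\le\frac\nu6\|\Delta z\|^2+\int_{\{z\ne0\}}Q\,z^2\,dx,
\qquad Q=\frac{A_w^2}{4z^2A_z}+\frac{3L^3E^2}{2z^2}.
\end{align*}
Here we used that, for both choices below, $A_z>0$ if $z\ne0$, while $A_z\ge0$ and $A_w=E=0$ if $z=0$. It remains to verify $Q\le\frac34+3.24L$ for $|w|\le1$.

\emph{Case $L\le4$.} Take $E=\eta z$ with $\eta=\frac7{10L}+\frac3{16}(1-w^2)$. Then $A_z=3y^2+\eta$ and $A_w=z(3y+\frac{21}8w)$. The Cauchy-Schwarz inequality and $(21/8)^2<7$ give
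\[
Q-\frac34\le\frac{7w^2}{4\eta}+\frac32L^3\eta^2 .
\]
The right-hand side is a convex function of $w^2\in[0,1]$. It equals $3.235L$ at $w^2=1$, and it equals $\frac32L(\frac7{10}+\frac{3L}{16})^2\le3.16L$ at $w=0$.

\emph{Case $L\ge4$.} Take $E=\bar z^{\,3}/(3L)$, where $\bar z$ is the truncation of $z$ to $[-\frac54,\frac54]$. The chain rule applies, with $\nabla z=0$ almost everywhere on $\{|z|=\frac54\}$. We have $|E|\le\frac{25}{48L}|z|$, so the second term of $Q$ is at most $0.41L$. Further, $A_w=3z(2y-z)$. If $|z|\le\frac54$, then $A_z=3y^2+z^2/L$, and the Cauchy-Schwarz inequality bounds the first term of $Q$ by $3+\frac94L$. If $|z|>\frac54$, then $A_z=3y^2$ and $y/z=1+w/z\ge\frac15$, so the first term is $\frac34(2-z/y)^2\le\frac{27}4\le3+\frac94L$. In either situation, $Q\le3+2.66L\le\frac34+3.24L$.
\end{proof}

\end{document}
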